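# Strong Structural Controllability of Range-Limited Swarm Signaling Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents without self-dynamics, spread evenly over a torus, each of which signals to randomly chosen agents among the roughly $n$ within its range. We ask how many driver nodes guarantee control for *all* non-zero link weights. For regular out-degree $k\ge3$, the expected excess over the maximum-matching count has exact order $n+N/n$. For every bounded out-degree distribution, including bi-modal ones with random link failures, the required fraction of driver nodes converges to the maximum-matching value when $1\ll n\ll N$ and the spread is asymptotically even. The limited range is essential: for $k=7$ the required fraction tends to about $0.093\%$, whereas with unlimited range it is at least $22\%$ with high probability.

*Keywords:* strong structural controllability; swarm signaling networks; driver nodes; spatial coupling

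## 1. Introduction

A network is controllable if inputs applied at some of its nodes, the driver nodes, can steer it between any two states. Since link weights are rarely known, one wants conditions that involve only the wiring. Structural controllability asks that control be possible for generic weights. Strong structural controllability, introduced by Mayeda and Yamada [1], asks that it be possible for all non-zero weights. The distinction matters in a swarm, because identical agents tend to produce identical, non-generic weights.

Liu *et al.* [2] expressed the structural number of driver nodes $N_D$ through a maximum matching. Komareji and Bouffanais [3] applied this to swarm signaling networks (SSNs). Sun *et al.* [4] corrected their formula and extended it to bi-modal out-degrees and link failures. Bordenave *et al.* [5] proved formulas of this type for locally tree-like networks, in which they depend only on the degree distributions. The strong number $N_S$ is less tractable. Chapman and Mesbahi [6] and Trefois and Delvenne [7] characterized strong driver sets by constrained matchings and zero forcing, whose optimization is NP-hard. Kalinowski *et al.* [8] showed that zero forcing in undirected random graphs of large degree requires almost all nodes.

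A related gap between greedy and optimal solutions can be closed by arranging a random system in space. Kudekar *et al.* [9] proved this *threshold saturation* for spatially coupled codes, and Yedla *et al.* [10] gave a proof by potential functions. Walzer [11] showed that hypergraphs coupled along a line can be peeled up to the matching threshold. Kasai [12] showed that a bounded region suffices to trigger the effect in multidimensional codes. We borrow this mechanism. Those results concern thresholds for complete decoding or peeling. An SSN lies beyond the matching threshold, and its driver nodes must handle zero and non-zero eigenvalues at once.

Sun *et al.* stress that swarms live in physical space and have a limited communication range, but the range does not enter their formula. We ask whether it affects $N_S$, and give three answers.

1. For regular out-degree $k\ge3$ and evenly spread agents, we determine the expectation of $N_S-N_D$ up to constant factors, uniformly in the size of the swarm (Theorem 4.1).
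2. With unlimited range, $N_S$ is far larger than $N_D$ (Theorem 4.2).
3. When $1\ll n\ll N$, the formula of [4], evaluated at a suitable root, gives the limit of $N_S/N$ for every bounded out-degree distribution (Theorem 5.1).

To our knowledge, neither the order of the excess nor the limit of $N_S/N$ was known.

## 2. Controllability of networks and driver nodes

### 2.1 Range-limited SSNs

A set $V$ of $N$ agents has fixed positions in the torus $\mathbb R^d/\mathbb Z^d$, where $d\ge1$. Given $0<r\le\sqrt d/2$, the *range* $R(i)$ consists of the agents within distance $r$ of $i$, including $i$. Let $n$ be $N$ times the volume of a ball of radius $r$.

The positions are *$\varepsilon$-even* if every ball of radius at most $r$, and every axis-parallel cube of side at most $\min(r,1)$, contains $N\cdot\text{volume}\pm\varepsilon n$ agents. This implies $n\ge1/\varepsilon$. For a suitable $C=C(d,\varepsilon)$, it holds for a regular grid when $n\ge C$, and with high probability for independent uniform positions when $n\ge C\log N$.

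Each agent $i$ independently draws an out-degree from a fixed bounded distribution with mean $k>0$. It then links to that many distinct, uniformly chosen agents of $R(i)\setminus\{i\}$. This is a directed version of the irrigation graph [13]. Its in-degree is asymptotically Poisson with mean $k$, as assumed in [4]. For $r=\sqrt d/2$ every agent is in range of every other, and we call the SSN *well-mixed*.

### 2.2 Driver nodes

The dynamics are
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf B_D\mathbf u ,$$
where $A_{ji}\ne0$ exactly when $i\to j$ is a link, and $\mathbf B_D$ gives each agent of $D\subseteq V$ its own input. In particular, $\mathbf A$ has zero diagonal. We call $D$ a *strong driver set* if the system is controllable for every such real $\mathbf A$. The minimum size of a strong driver set is $N_S$.

A matching is a set of links with distinct senders and distinct targets. If $\nu$ is the maximum size of a matching, we put $N_D=N-\nu$.

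Following coding terminology, a non-empty set $S\subseteq V$ is a *stopping set*

- of *type 0* if no agent has exactly one link into $S$;
- of *type 1* if no agent $i$ satisfies $\#\{\text{links from } i \text{ into } S\}+\mathbf 1_{i\in S}=1$.

Each type is closed under unions. The following is a form of the known criterion [1, 6, 7].

**Lemma 2.1.** *A set is a strong driver set if and only if it meets every stopping set of either type.*

*Proof.* By the Popov–Belevitch–Hautus test, control fails exactly when some $v\neq0$ vanishing on $D$ and some $\lambda$ satisfy $\sum_{j:\,i\to j}A_{ji}v_j=\lambda v_i$ for all $i$. The support of such a $v$ is a stopping set, of type 0 if $\lambda=0$ and of type 1 otherwise. Conversely, if $S$ has type $\lambda\in\{0,1\}$, non-zero weights can be chosen separately for each $i$ so that $v=\mathbf 1_S$ is a solution. ∎

Let $Z$ be the set of *sources*, the agents of in-degree zero. Each source is a stopping set of type 0, so every strong driver set contains $Z$.

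If $D$ is a strong driver set, no subset of $V\setminus D$ is a stopping set of type 0. Hence $V\setminus D$ can be listed as $j_1,j_2,\dots$, with distinct agents $i_1,i_2,\dots$ such that
$$i_a\to j_a,\qquad i_a\not\to j_b\quad(b>a).\tag{1}$$
The links $i_a\to j_a$ form a matching, so $N_S\ge N_D$.

For upper bounds we use an *auxiliary network*, in which every link of $i$ picks its target independently and uniformly in $R(i)$. Links are counted with multiplicity, and $N_S$ is defined by the condition in Lemma 2.1.

The SSN is obtained by redrawing the links of the agents that have a loop or a repeated target. There are $O(N/n)$ such agents in expectation, and $N_D$ changes by at most their number. A stopping set of the SSN that avoids these agents and their old targets is also a stopping set of the auxiliary network. Upper bounds on $\mathbb E N_S$ and $\mathbb E(N_S-N_D)$ therefore transfer to the SSN at a cost of $O(N/n)$.

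## 3. Generating functions

Let $G$ be the generating function of the out-degree. Put
$$\sigma=e^{-k},\qquad g(u)=1-G(1-u),\qquad F(u)=u-u\log u-g(u),$$
and
$$n_D=\max_{0\le u\le1}F(u).\tag{2}$$
The function $g$ is increasing and concave, with $g(0)=0$ and $g'(0)=k$. A maximizer in (2) satisfies $u=e^{-g'(u)}$. Writing $u=e^{-k(1-w_2)}$ gives
$$1-w_2=\frac{G'(1-u)}{k},\qquad n_D=G(1-u)-1+u+k(1-w_2)u .$$
These are the equations of [4], and (2) specifies which root to take.

For $t\ge0$, let $M(t)=\max_u\{F(u)-tu\}$ and let $q(t)$ be the largest maximizer. It satisfies $q=e^{-t-g'(q)}$, so $e^{-t-k}\le q(t)\le e^{-t}$. The function $M$ is convex and tends to $0$, the function $q$ is non-increasing, and $M'=-q$ almost everywhere. Thus
$$\int_0^\infty q(t)\,dt=n_D.\tag{3}$$

Give the agents independent exponential clocks of mean 1, and let $D_t$ be the set of agents whose clock is at most $t$. Say that $U\subseteq V$ has *density at most* $\rho$ if $|U|\le\rho N$ and $|U\cap R(i)|\le\rho|R(i)|$ for all $i$.

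**Theorem 3.1.** *Fix $d$, $G$, $t\ge0$ and $\theta>0$. There are $\varepsilon,C>0$ such that the auxiliary network on any $\varepsilon$-even positions has random sets $E_0,E_1$, of expected size at most $C(n+N/n)$, with the following properties.*

*(a) The union $U_0$ of the type 0 stopping sets that avoid $E_0\cup Z\cup D_t$ has density at most $q(t)-\sigma e^{-t}+\theta$.*

*(b) The union $U_1$ of the type 1 stopping sets that avoid $E_1\cup Z$ has density at most $\theta$.*

Appendix A contains the proof. We take as drivers all agents in one region of diameter $O(r)$. A front then travels from this region through the swarm, at an expected cost of $O(1)$ further drivers per $n$ agents. By choosing $E_0$ of minimum size, we may assume that it depends only on the network and $D_t$.

## 4. SSNs with $k$-regular out-degree

### 4.1 Number of additional driver nodes

**Theorem 4.1.** *Fix $d\ge1$ and $k\ge3$. There are $\varepsilon,c,C>0$ such that every SSN with $k$-regular out-degree on $\varepsilon$-even positions satisfies*
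$$c\Big(n+\frac Nn\Big)\le\mathbb E\,(N_S-N_D)\le C\Big(n+\frac Nn\Big).$$

The upper bound is proved in Appendix B and the lower bound in Appendix C.

The term $n$ is the cost of starting the front, and the term $N/n$ comes from short cycles. The excess is $o(N)$ exactly when $n\to\infty$ and $n=o(N)$. Its smallest possible order is $\sqrt N$, attained when each agent has about $\sqrt N$ agents in range.

### 4.2 Fraction of driver nodes in well-mixed SSNs

For $n=N$, Theorem 4.1 already gives an excess proportional to $N$. A first-moment argument in the spirit of [8] gives explicit values. Let $H(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$.

**Theorem 4.2.** *Suppose that $0<\beta<1/2$ and $2H(\beta)+k\beta\log(1-\beta)<0$. Then the well-mixed SSN with $k$-regular out-degree has $N_S\ge(1-2\beta)N$ with probability tending to 1. For $k\ge9$ one may take $\beta=2(\log k)/k$.*

The proof is in Appendix C. Table 1 compares this bound with the range-limited value given by Theorem 5.1 below.

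**Table 1.** Fraction $N_S/N$ for large $N$. The first row is (2), as tabulated in [4]. The second uses $\beta=0.46,\ 0.42,\ 0.39,\ 0.365$.

| $k$ | 5 | 6 | 7 | 8 |
|---|---|---|---|---|
| Range-limited, limit | 0.0073 | 0.0026 | 0.00093 | 0.00034 |
| Well-mixed, lower bound | 0.08 | 0.16 | 0.22 | 0.27 |

The two networks have the same limiting degree distributions, and both are locally tree-like. Yet as $k$ grows, the required fraction tends to 0 in one and to 1 in the other.

## 5. SSNs with a bi-modal out-degree and link failures

**Theorem 5.1.** *Fix $d$ and a bounded out-degree distribution with positive mean. Consider SSNs on $\varepsilon_N$-even positions, where $\varepsilon_N\to0$ and $n/N\to0$. Then both $N_S/N$ and $N_D/N$ converge in probability to the number $n_D$ in (2).*

Appendix D contains the proof.

For example, let the out-degree be $k_1$ with probability $\alpha$ and $k_2$ otherwise, and let each link fail independently with probability $p<1$. The theorem applies to the surviving network, with
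$$G(x)=\alpha\big(p+(1-p)x\big)^{k_1}+(1-\alpha)\big(p+(1-p)x\big)^{k_2}.$$
The choice of root can matter here. For $p=0$ and $k_1=1$ we have $n_D\ge F(e^{-\alpha})\ge e^{-\alpha}-1+\alpha$ for every $k_2$. So the approximation $n_D\approx e^{-k}$ of [4] does not apply in this case when $\alpha\in(0,1)$ is fixed and only $k_2$ grows.

## 6. Conclusion

In an evenly spread swarm with $1\ll n\ll N$, the maximum-matching fraction of driver nodes is asymptotically enough for a single driver set to work for all non-zero link weights. For regular out-degree $k\ge3$, this guarantee costs an expected number of extra drivers of order $n+N/n$. The results concern random choices within a range and agents without self-dynamics. They do not cover the nearest-neighbor rule, and they give no bound on the control energy.

## Appendix A. Proof of Theorem 3.1

We treat (a) and (b) together, as cases 0 and 1, with the following notation.

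| | $h(v)$ | $c_*$ | $\tau(v,Y)=c_*g'(v)-e^{-Y}h'(v)$ | $q_*$ |
|---|---|---|---|---|
| Case 0 | $e^{-t}$ | $1$ | $g'(v)$ | $q(t)$ |
| Case 1 | $g(v)$ | $1+\sigma$ | $(1+\sigma-e^{-Y})g'(v)$ | $0$ |

For $v\in[0,1]$ and $Y\ge0$ we have $0\le\tau\le2k$. The function $\tau$ is non-increasing in $v$ and non-decreasing in $Y$.

### A.1 A localized profile

We build a profile by maximizing a potential, as in [10], and later slide it around the torus. Localized subsolutions are a classical tool for proving propagation [14].

**Lemma A.1.** *There is $\eta=\eta(G,t,\theta)>0$ such that for every $\ell$ there is $L$ with the following property. Let $\varphi$ be a symmetric probability vector supported in $[-\ell,\ell]^d$, on a discrete torus $\Lambda$ of side at least $L+4\ell$. Then there are $u^\circ:\Lambda\to[\eta,1]$ and $Y^\circ:\Lambda\to[0,k-\eta]$, equal to $1$ and $0$ outside a cube $Q$ of side $L$, such that $\min u^\circ\le q_*+\theta$ and, at every site,*
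$$Y^\circ=0\quad\text{or}\quad Y^\circ\le\varphi*\tau(\varphi*u^\circ,Y^\circ)-\eta,\tag{4}$$
$$u^\circ=1\quad\text{or}\quad u^\circ\ge e^{-Y^\circ}h(\varphi*u^\circ)+\eta.\tag{5}$$

*Proof.* Take a small $\zeta>0$ with $\zeta<\min(k,e^{-t-k})$. On $[\zeta,1]^2$ define
$$\psi(u,v)=\min_{Y\ge0}\{e^{-Y}h(v)+uY\}-c_*g(v).$$
The unique minimizer is $Y=\max\{0,\log(h(v)/u)\}$. Hence $\psi$ is $C^1$, with $\partial_u\psi=Y$ and $\partial_v\psi=-\tau(v,Y)$. Let $u$ maximize
$$\Psi(u)=\sum_{z\in\Lambda}\big[\psi\big(u(z),\varphi*u(z)\big)+\zeta u(z)\big]$$
among the functions $\Lambda\to[\zeta,1]$ that equal 1 outside $Q$. Let $Y(z)$ be the corresponding minimizers.

Everywhere $u\ge e^{-Y}h(\varphi*u)$. Where $u=1$ we have $Y=0$, since $h\le1$. Where $u<1$, increasing $u$ cannot increase $\Psi$, so
$$Y+\zeta\le\varphi*\tau(\varphi*u,Y).\tag{6}$$

The right side of (6) is at most $k$. This is clear in case 0. In case 1, suppose that $\bar Y=\max Y>k$. Then (6) gives
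$$\bar Y\le k(1+\sigma-e^{-\bar Y})\le k+k\sigma(\bar Y-k),$$
contrary to $k\sigma<1$. So $\bar Y\le k$, which gives $\tau\le k$.

Put $u^\circ=u$ and $Y^\circ=Y+\frac\zeta2\mathbf 1_{u<1}$. Then (4), (5) and the stated ranges hold with $\eta=\zeta(1-e^{-\zeta/2})$.

To bound $\min u$, compare $u$ with a function that is constant on $Q$. The sites within distance $\ell$ of the boundary of $Q$ contribute $o(|Q|)$ to $\Psi$ as $L\to\infty$.

In case 1, $\psi(u,v)\le-\sigma g(v)$ and $\psi(\zeta,\zeta)\ge-2k\zeta$. Comparison with the constant $\zeta$ gives
$$\sigma g(\min u)\le(2k+1)\zeta+o(1).$$

In case 0, concavity gives $\sum g(\varphi*u)\ge\sum g(u)$. Hence $\Psi(u)\le\sum[f(u)+\zeta u]$, where $f(x)=\psi(x,x)$. The function $f$ equals $F(x)-tx$ for $x\le e^{-t}$ and decreases strictly afterwards. Its maximum is therefore $M(t)$, and its largest maximizer is $q(t)$. Comparison with the constant $q(t)$ yields a site with
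$$f(u(z))\ge M(t)-\zeta-o(1).$$

In both cases $\min u\le q_*+\theta$, provided that $\zeta$ is small in terms of $G,t,\theta$ and $L$ is large. ∎

### A.2 Cells and marks

Choose $\delta$ small in terms of $\eta,\theta,d,G$, and let $\varepsilon\le\delta^{d+1}$. The constants in $O(\delta)$ depend only on $d$ and $G$. Other implied constants may depend on all fixed parameters.

Divide the torus into equal cubic *cells* of side between $\delta r/2$ and $\delta r$, indexed by a discrete torus $\Lambda$. Take $\ell=\lceil2/\delta\rceil$ and $L$ from Lemma A.1. If $r>1/4$ or the side of $\Lambda$ is less than $L+4\ell$, then $N=O(n)$ and we can take $E_0=E_1=V$. Assume otherwise.

Each cell contains $(1+O(\delta))m$ agents, where $m\asymp\delta^dn$ is $N$ times its volume. Let $\varphi$ be uniform on the offsets $z'-z$ for which every point of cell $z$ is within distance $r$ of every point of cell $z'$. There are $(1+O(\delta))n/m$ such offsets. For every unit coordinate vector $e$,
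$$\|\varphi-\varphi(\cdot-e)\|_1=O(\delta).\tag{7}$$

Call a link *regular* if its offset is in the support of $\varphi$. For such an offset, a link from cell $z$ ends in cell $z'$ with probability $(1+O(\delta))\varphi(z'-z)$. A link is irregular with probability $O(\delta)$.

Split each regular link into a *tail*, attached to its sender, and a *head*, attached to its target. Both are assigned to the cell of the target. Reveal the following:

- the set $D_t$, the out-degrees and the irregular links;
- the target cell of every regular link;
- the number of heads at every agent.

This determines $Z$. Conditionally on it, the tails and heads of each cell are paired by a uniform bijection, independently for different cells.

Give every tail and head an independent uniform mark in $[0,1]$, a device similar to the clocks of Janson and Luczak [15]. A *state* is a pair of functions $u:\Lambda\to[\eta,1]$ and $Y:\Lambda\to[0,k-\eta]$. In a given state we use the following terms.

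- A tail of cell $z$ is *served* if its mark exceeds $u(z)$. A head of cell $z$ is served if its mark exceeds $1-Y(z)/k$.
- An agent is *clear* if it is a source or has a served head. In case 0 it is also clear if it lies in $D_t$. In case 1 it is also clear if all its out-links have served tails.
- A head is *ready* if its agent is clear.
- A tail is *ready* if all other out-links of its sender have served tails and, in case 1, the sender is a source or has a served head.
- A head or tail is *idle* if it is neither served nor ready.

None of these notions depends on the pairing.

Let $I_{\rm tail}(z)$ and $I_{\rm head}(z)$ count the idle tails and heads of cell $z$, and let $K(z)$ count its agents that are not clear. Write $v=\varphi*u$.

Consider an agent of cell $z$, and neglect errors $O(\delta)$. Each of its out-links has a served tail with probability $1-v(z)$. Its numbers of served and unserved heads are independent Poisson variables with means $Y(z)$ and $k-Y(z)$, independent of its out-links. It is a source with probability $\sigma$. Summing over links and agents gives
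$$\begin{aligned}
\mathbb E I_{\rm tail}&=m\big[u\,(k-\varphi*\tau(v,Y))+O(\delta)\big],\\
\mathbb E I_{\rm head}&=m\big[(k-Y)e^{-Y}h(v)+O(\delta)\big],\\
\mathbb E K&=m\big[(e^{-Y}-\sigma)h(v)+O(\delta)\big].
\end{aligned}\tag{8}$$

Each of these counts has variance $O(n)$, and so does the total number of heads in a cell. To see this, note that their laws are unchanged if we first generate the network and then put two independent marks on each regular link. A count then depends on the independent data (links, marks and clock) of $O(n)$ agents.

Resampling one agent changes the count by at most a constant plus the in-degrees of that agent and of its old and new targets. This quantity has bounded second moment, so the Efron–Stein inequality gives the claim.

### A.3 Generating the pairing

Start from the state $(1,0)$, with nothing paired and $E=\emptyset$. We follow a deterministic sequence of steps of two kinds.

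- **Raising $Y(z)$.** Take the unpaired heads of cell $z$ that become served. Select equally many unpaired tails of the cell by a fixed rule, giving priority to those that were ready before the step. Pair the two sets uniformly at random.
- **Lowering $u(z)$.** Do the same with heads and tails interchanged.

Whenever a selected half-link was not ready, add the target of the resulting link to $E$. After the last step, pair the remaining half-links uniformly. Note that every served half-link is paired.

*The network has the correct law.* Condition on the past, including which half-links are served, and on the number of new pairs. The newly served unpaired half-links form a uniform subset of the unpaired ones on their side. Thus the selected half-links receive uniformly random distinct partners. Backward induction over the steps shows that the final bijections are uniform and independent.

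*Clear agents lie in no relevant stopping set.* Let $S$ be a stopping set of the type under consideration that avoids $Z$, the final set $E$ and, in case 0, $D_t$. We show by induction over the steps that every link paired in a step ends outside $S$.

Suppose this holds so far. Then every clear agent is outside $S$. This is immediate except for an agent in case 1 whose out-links all have served tails. Such an agent has no link into $S$, so it cannot belong to a stopping set of type 1.

A link formed in the next step by selecting a ready head therefore ends outside $S$. If it is formed by selecting a ready tail, the other links of its sender end outside $S$, and in case 1 the sender is outside $S$. The stopping property then forces the new link to end outside $S$. Every other new link ends in $E$. This completes the induction.

*The cost of a step.* Each step thins the unpaired half-links binomially. So in the state $(u,Y)$, the number of unpaired heads of cell $z$, which equals the number of unpaired tails, is binomial given the total number of heads. Its retention probability is $u(z)(1-Y(z)/k)$. It has mean $m[u(k-Y)+O(\delta)]$ and variance $O(n)$.

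Let $P'$ be this number after a step. Unpaired half-links that are not ready are idle, and they are selected last. Hence raising $Y(z)$ adds at most $(I_{\rm tail}-P')_+$ agents to $E$, and lowering $u(z)$ adds at most $(I_{\rm head}-P')_+$. Here the idle counts are taken before the step.

Call a step from $(u,Y)$ to a new value $Y'$ or $u'$ at $z$ *safe* if, respectively,
$$Y'\le\varphi*\tau(v,Y)(z)-\eta/2\qquad\text{or}\qquad u'\ge e^{-Y(z)}h(v(z))+\eta/2 .$$
By (8), in a safe step the relevant difference $I-P'$ has mean at most $-m\eta^2/4$ and variance $O(n)$. The inequality
$$(x-\mu)_+\le x^2/(4\mu)\qquad(\mu>0)\tag{9}$$
shows that a safe step has expected cost $O(1)$.

### A.4 Sliding the profile

First move to the state $(u^\circ,Y^\circ)$. This adds to $E$ only agents in cells of $Q$, of which there are $O(n)$.

List the translations of $\Lambda$, starting with the identity, so that each differs from an earlier one by a unit vector. For each translate $(\tilde u,\tilde Y)$ of the profile in turn, first raise $Y$ to $\max(Y,\tilde Y)$, one cell at a time. Then lower $u$ to $\min(u,\tilde u)$.

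All these steps are safe. The current state satisfies $u\le\hat u$ and $Y\ge\hat Y$ for an adjacent translate $(\hat u,\hat Y)$. Monotonicity and (7) give
$$\varphi*\tau(\varphi*u,Y)\ge\varphi*\tau(\varphi*\hat u,\hat Y)\ge\varphi*\tau(\varphi*\tilde u,\tilde Y)-O(\delta),$$
so the raising steps are safe by (4). After them we have $Y\ge\tilde Y$ and $\varphi*u\le\varphi*\tilde u+O(\delta)$, so the lowering steps are safe by (5).

There are at most $2|Q||\Lambda|=O(N/n)$ steps. Hence $\mathbb E|E|=O(n+N/n)$.

The final state is constant, with values $u_*=\min u^\circ$ and $Y_*=\max Y^\circ$. By (5) and $h\le1$,
$$e^{-Y_*}h(u_*)\le u_*\le q_*+\theta.$$
Put $\beta_*=q(t)-\sigma e^{-t}$ in case 0 and $\beta_*=0$ in case 1. Then (8) gives $\mathbb EK(z)\le m(\beta_*+\theta+O(\delta))$.

In each cell, add agents that are not clear to $E$ until at most $m(\beta_*+2\theta)$ of them remain outside $E$. By (9), the expected cost is $O(1)$ per cell. Every range meets $(1+O(\delta))n/m$ cells, so the remaining agents have density at most $\beta_*+3\theta$. They contain all the stopping sets in question. Replacing $\theta$ by $\theta/3$ proves the theorem. ∎

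## Appendix B. The upper bound in Theorem 4.1

We work in the auxiliary network with $G(x)=x^k$. Put $\rho_0=0.03$ if $k=3$, and $\rho_0=1/(2k^2)$ if $k\ge4$.

### B.1 Three estimates

The first estimate is
$$q(0)-\sigma<\rho_0.\tag{10}$$
With $x=1-u$,
$$\frac{F'(u)}{x^{k-1}}=\sum_{j\ge1}\frac{x^{j-k+1}}j-k .$$
This is strictly convex on $(0,1)$ and tends to $+\infty$ at both ends. Since $F(0)=F(1)=0$, the function $F$ increases, then decreases, then increases to $0$. Thus $q(0)$ is smaller than every $u$ with $F'(u)<0$.

For $k=3$ we have $F'(0.079)<2.539-2.544<0$ and $0.079-e^{-3}<0.03$. For $k\ge4$ we have $F'(\rho_0)\le\log(2k^2)-k+\frac12<0$. This proves (10).

For the second estimate, suppose that
$$1-kp(1-p)^{k-1}\le e^{-bp}\qquad(0\le p\le\rho),\tag{11}$$
which always holds with $b=k(1-\rho)^{k-1}$. Let $S$ be a fixed set of density at most $\rho$, and let $J$ be a set of at most $\lambda|S|$ agents. The numbers $p_i=|S\cap R(i)|/|R(i)|$ are at most $\rho$, and their sum is at least $(1-2\varepsilon)|S|$. By independence,
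$$\mathbb P(\text{no agent outside }J\text{ has exactly one link into }S)\le e^{-b(1-\lambda\rho-2\varepsilon)|S|}.\tag{12}$$

Third, for $\rho=\rho_0$ we can choose $b$ in (11) so that
$$b(1-\rho_0)>1+\log(k(k-1)).\tag{13}$$
For $k\ge4$ this follows from $k(1-\rho_0)^k\ge k-\frac12$. For $k=3$ take $b=2.9$. Then $b(1-\rho_0)=2.813>1+\log6$, and for $p\le0.03$,
$$1-3p(1-p)^2\le1-3p+6p^2\le1-2.9p+4p^2\le e^{-2.9p}.$$

### B.2 Sparse stopping sets have few cycles

The *incidence graph* of $U\subseteq V$ is the bipartite multigraph with $U$ on one side, a copy of $V$ on the other, and an edge for each link into $U$.

Let $W_0$ be the set of agents that lie, on the $U$ side, on a cycle of the incidence graph of some type 0 stopping set $U$ of density at most $\rho_0$. Let $W_1$ be the set of agents that lie on a directed cycle inside some type 1 stopping set of density at most $\rho_1$.

**Lemma B.1.** *If $\rho_1$ and $\varepsilon$ are small enough, then $\mathbb E|W_0|+\mathbb E|W_1|=O(N/n)$.*

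*Proof.* A *bridge* from $j$ to $j'$ is an agent $i$ together with an ordered pair of its links, required to end at $j$ and $j'$. Its weight is the probability $|R(i)|^{-2}$ of this requirement. The bridges from a given $j$ have total weight at most $\kappa_0=k(k-1)(1+3\varepsilon)$. If $j'$ is also given, the total is $O(1/n)$.

*Type 0.* Let $j\in W_0$, with stopping set $U$. Start with the set $S$ of members of $U$ on the cycle. They are joined cyclically by bridges.

While some agent has exactly one link into $S$, that agent has another link into $U\setminus S$. Add the target of this link to $S$ and record the bridge. No agent is used twice as a bridge, since after use it has two links into $S$.

We end with a stopping set $S\subseteq U$, spanned by a cycle with rooted trees attached and using $|S|$ bridges. Apply (12) with $J$ the set of bridge agents. The probability of any specified such structure is at most the product of its bridge weights times $w^{|S|}$, where $w=e^{-b(1-\rho_0-2\varepsilon)}$. By (13), $T=ew$ satisfies $\kappa_0T<1$ for small $\varepsilon$.

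Give every tree vertex weight $w$, and let $T_a$ be the largest total weight of the trees of height at most $a$ with a given root. The children of a vertex form an unordered set, so
$$T_0=w,\qquad T_{a+1}\le w\exp(\kappa_0T_a).$$
By induction $T_a\le T$. Summing over the number $s$ of bridges in the cycle gives
$$\mathbb P(j\in W_0)\le O(1/n)\sum_{s\ge1}(\kappa_0T)^s=O(1/n).$$

*Type 1.* Let $j\in W_1$, with stopping set $U$. Every member of $U$ has a link into $U$. Start with the directed cycle as $S$. We enlarge $S$ so that each of its members always has a link into $S$. While some $i\notin S$ has exactly one link into $S$, proceed as follows.

- If $i\in U$, add $i$ to $S$ and record this link.
- If $i\notin U$, then $i$ is a bridge to some $j_1\in U\setminus S$. Follow links $j_1\to\dots\to j_s$ through distinct agents of $U\setminus S$, until $j_s$ has a link into $S\cup\{j_1,\dots,j_s\}$. Record the bridge and the path, and add the path to $S$.

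The final structure places one requirement on each member of $S$. For the last agent of a path, it is to have some link into $S$, which has probability at most $k\rho_1$. For every other member, it is a specified link. The bridge agents are distinct, lie outside $S$, and number at most $|S|$.

Apply (12), with $J$ consisting of $S$ and the bridge agents. Each member of $S$ receives the weight
$$w=\exp\big(-k(1-\rho_1)^{k-1}(1-2\rho_1-2\varepsilon)\big).$$
The possible specified links into a given agent, or out of it, have total weight at most $\kappa_1=k(1+3\varepsilon)$. Since $\kappa_0\le k\kappa_1$, the tree recursion becomes
$$T_{a+1}\le w\exp\Big(\kappa_1T_a+k^2\rho_1\sum_{s\ge1}(\kappa_1T_a)^s\Big).$$
It stays below $1/(2\kappa_1)$ provided that $we^{1/2+k^2\rho_1}\le1/(2\kappa_1)$. This holds for small $\rho_1$ and $\varepsilon$, because $e^{1/2-k}<1/(2k)$. Summing over the length of the initial cycle gives $\mathbb P(j\in W_1)\le O(1/n)\sum_s2^{-s}$. ∎

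### B.3 The driver set

Apply Theorem 3.1 with $t=0$ and small $\theta$. By (10), the sets $U_0$ and $U_1$ have density at most $\rho_0$ and $\rho_1$. The incidence graph of $U'=U_0\setminus W_0$ is then a forest. Take a maximum matching of this forest, and let $D'$ be the set of unmatched members of $U'$. Put
$$D=Z\cup D'\cup E_0\cup E_1\cup W_0\cup W_1 .$$

A type 1 stopping set avoiding $D$ would lie in $U_1$ and contain a directed cycle. It would therefore meet $W_1$, which is impossible.

A type 0 stopping set $S$ avoiding $D$ would lie in $U'\setminus D'$. Each of the $|S|$ agents matched to $S$ would have at least two links into $S$. This gives at least $2|S|$ edges on $2|S|$ vertices of a forest, which is also impossible.

Hence $N_S\le|D|$. Every matching of the network misses all sources and at least $|D'|$ targets in $U'$. Since $U'$ contains no source, $|Z|+|D'|\le N_D$. Therefore
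$$N_S-N_D\le|E_0|+|E_1|+|W_0|+|W_1|.$$
Taking expectations and returning to the SSN as in Section 2.2 proves the upper bound. ∎

## Appendix C. Lower bounds

We now work in the SSN itself, with the $k$ links of each agent in random order. Divide the torus into $\Theta(N/n)$ equal cubic cells of diameter between $r/2$ and $r$. For small $\varepsilon$, each contains $\Theta(n)$ agents.

An agent is a source with probability $\sigma+O(\varepsilon)$. By the Efron–Stein inequality, the number of sources in a cell has variance $O(n)$. So for some $c_1>0$,
$$\mathbb P(\text{a given cell has fewer than }c_1n\text{ sources})=O(1/n).\tag{14}$$

### C.1 The term $N/n$

Call an agent *essential* if it is a target in every maximum matching. Let $D$ be a strong driver set. The matching in (1) can be augmented to a maximum matching whose targets still include $V\setminus D$. These targets also include every essential agent. Thus
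$$|D|\ge N_D+\#\{\text{essential agents in }D\}.\tag{15}$$

Fix distinct agents $i,i'$ in a cell $z$, and let $\mathcal G'$ be the network without their out-links. Let $\mathcal A$ be the event that $\mathcal G'$ has at least $c_1n$ sources in $z$, and that the last $k-2$ links of both $i$ and $i'$ end at agents essential in $\mathcal G'$.

Sources are not essential. So, given $\mathcal A$, with probability at least $(c_1n-3)^2(2n)^{-4}$ the first two links of $i$ and of $i'$ end at the same ordered pair $j,j'$ of sources of $\mathcal G'$. When this happens, call $\{j,j'\}$ a *twin pair*.

A twin pair is a stopping set of type 0, and both its members are essential. Indeed, $\nu=\nu(\mathcal G')+2$, so every maximum matching uses both $i$ and $i'$ and restricts to a maximum matching of $\mathcal G'$. This restriction occupies all targets of $i$ and $i'$ other than $j$ and $j'$.

Distinct twin pairs are disjoint, since $j$ determines $\{i,i'\}$ and hence $j'$. By (15), $N_S-N_D$ is at least the number of twin pairs.

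It remains to estimate the probability of $\mathcal A$. Fix a maximum matching of the whole network, and let $b_z$ be the number of agents in cell $z$ that it does not use as senders. If $i$ and $i'$ are two of them, then $\nu(\mathcal G')=\nu$. All their targets are then essential in $\mathcal G'$, since otherwise there would be a larger matching.

Together with (14), this gives
$$\sum_z\sum_{i\ne i'\in z}\mathbb P(\mathcal A)\ge\sum_z\mathbb E\,b_z(b_z-1)-O(N).$$
Now $\sum_zb_z=N_D\ge|Z|$ and $\mathbb E|Z|\ge\sigma N/2$. By the Cauchy–Schwarz inequality, the right side is $\Omega(Nn)$ when $n\ge1/\varepsilon$ is large enough. Each twin pair arises from two ordered pairs $(i,i')$, so the expected number of twin pairs is $\Omega(N/n)$.

### C.2 The term $n$

By C.1 we may assume $N\le n^2$. We first show that for a small $c_2>0$, with probability at least $3/4$,
$$\text{every set of }s\text{ agents, }1\le s\le s_0:=\lfloor c_2n\rfloor,\text{ has more than }5s/4\text{ targets.}\tag{16}$$

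If (16) fails, it fails for a set whose bipartite graph of out-links is connected. Such a set has $s\ge3$, since it has at least $k\ge3$ targets. A spanning tree of its graph omits at least
$$ks-(9s/4-1)\ge3s/4+1$$
links.

There are $N$ choices for the root of the tree, and $e^{O(s)}$ choices for its shape and link labels. Each further vertex has at most $2n$ choices, and each omitted link has at most $2s$ possible targets. Each link ends at a prescribed target with conditional probability at most $2/n$.

For some $C_1=C_1(k)$, the failure probability is thus at most
$$N\sum_{s=3}^{s_0}C_1^s(4s/n)^{3s/4+1}=O(Nn^{-13/4}),$$
provided that $C_1(4c_2)^{3/4}\le1/2$. This proves (16) for large $n$. By (14), with probability at least $1/2$ both (16) holds and $N_D\ge1$. Assume these two events.

By the deficiency form of Hall's theorem, some set $X$ of agents has a set $\Gamma$ of targets with $|X|-|\Gamma|=N_D$. We have $|\Gamma|\ge s_0$, since otherwise $|\Gamma|+1$ members of $X$ would violate (16).

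Put $\gamma=N_S-N_D$, and take the list (1) of a minimum strong driver set. It omits $N_D+\gamma$ senders, so at least $|\Gamma|-\gamma$ of the agents $i_a$ lie in $X$. Their partners $j_a$ cover all but at most $\gamma$ members of $\Gamma$. By (1), the first $s$ of these agents have at most $s+\gamma$ targets in total.

If $\gamma\le s_0/10$, taking $s=\lceil s_0/2\rceil$ contradicts (16). Hence $\mathbb E\gamma\ge s_0/20$. This completes the proof of Theorem 4.1. ∎

### C.3 Proof of Theorem 4.2

Let $s=\lfloor\beta N\rfloor$. If $N_S<(1-2\beta)N$, the list (1) has at least $2s$ terms. Its first $s$ senders then have no link to its last $s$ targets. The probability that two such sets exist is at most
$$\binom Ns^2\Big(1-\frac{s-1}{N-1}\Big)^{ks}=\exp\big(N[2H(\beta)+k\beta\log(1-\beta)+o(1)]\big),$$
which tends to 0.

For $\beta=2(\log k)/k$ and $k\ge9$, we have $\beta<1/2$ and $2H(\beta)\le2\beta\log(e/\beta)<k\beta^2\le-k\beta\log(1-\beta)$. ∎

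## Appendix D. Proof of Theorem 5.1

*The limit of $N_D/N$.* We use the following case of [5, Theorem 3]. Suppose that bipartite graphs with equal sides converge locally weakly to the two-type unimodular Galton–Watson tree whose degree generating functions $G_{\rm in}$ and $G$ have common finite mean $k$. Then the unmatched fraction of each side, in a maximum matching, tends to
$$\max_{0\le u\le1}\Big\{G_{\rm in}\Big(1-\frac{G'(1-u)}k\Big)-1+G(1-u)+uG'(1-u)\Big\}.$$

In the SSN, a link ends at any given agent with probability $O(1/n)=o(1)$, and the expected in-degree of every agent is $k+o(1)$. Explorations of bounded depth in the bipartite graph of senders and targets, from two independent uniform roots, therefore converge to independent copies of this tree with $G_{\rm in}(x)=e^{-k(1-x)}$. This is local convergence in probability. Passing to almost surely convergent subsequences shows that $N_D/N\to\max\tilde F$ in probability, where
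$$\tilde F(u)=e^{-g'(u)}+ug'(u)-g(u).$$

Since $u-u\log u=\inf_Y(e^{-Y}+uY)$, we have $F\le\tilde F$, with equality when $u=e^{-g'(u)}$. Moreover,
$$\tilde F'(u)=-g''(u)\big(e^{-g'(u)}-u\big).$$
Here $-g''\ge0$, and the bracket is positive at 0 and non-positive at 1. So $\tilde F$ attains its maximum at a zero of the bracket, and $\max\tilde F=n_D$.

*The upper bound on $N_S$.* We add random drivers gradually and pay only for those that are still needed. This is the idea of the Maxwell decoder of Méasson *et al.* [16].

Work in the auxiliary network. Fix $\Delta,\theta>0$ and an integer $A$, and put $t_a=a\Delta$ for $0\le a\le A$. Let $E^a$ and $U^a$ be the sets of Theorem 3.1(a) at time $t_a$, and take $E_1,U_1$ from part (b). Put
$$D=Z\cup E_1\cup U_1\cup U^A\cup\bigcup_{a\le A}E^a\cup\bigcup_{a<A}\big(U^a\cap D_{t_{a+1}}\big).$$

This set meets every stopping set of type 1. Suppose that a stopping set $S$ of type 0 avoids it. If $S$ avoids $D_{t_a}$, then $S\subseteq U^a$, and for $a<A$ it follows that $S$ avoids $D_{t_{a+1}}$. Starting from $D_0=\emptyset$, we reach $S\subseteq U^A\subseteq D$, a contradiction. Hence $N_S\le|D|$.

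The set $U^a$ is determined by the network and $D_{t_a}$, and is disjoint from $D_{t_a}$. Since the clocks are memoryless,
$$\mathbb E|U^a\cap D_{t_{a+1}}|\le\Delta\,\mathbb E|U^a|.$$
As $n+N/n=o(N)$, we obtain, for the auxiliary network and hence for the SSN,
$$\limsup\frac{\mathbb EN_S}N\le\sigma+2\theta+e^{-t_A}+\Delta\sum_{a<A}\big(q(t_a)-\sigma e^{-t_a}+\theta\big).$$
Let $\theta\to0$, then $A\to\infty$, then $\Delta\to0$. By (3), the right side tends to $n_D$.

Finally, $N_S\ge N_D$ and $\mathbb EN_D/N\to n_D$. Thus $(N_S-N_D)/N\to0$ in mean, which proves the theorem. ∎
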